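# The Initial Delay of the Uzawa Algorithm for Navier-Stokes Type Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Uzawa algorithm for the steady Navier-Stokes equations is described in [1], page 218. Each iteration solves a nonlinear elliptic problem for the velocity, with the convection term in skew-symmetric form, and then corrects the pressure. Geometric rates for finite element variants, with homogeneous boundary data and the Stokes solution as initial guess, are given in [2]. Badea [3] extended the algorithm to nonhomogeneous data and to pressures constrained to a closed convex set $K$. For small data, [3] gives a geometric rate which is independent of the initial pressure, but which holds only after an unspecified number $\hat N$ of iterations. The same delay appears for linearized algorithms in [4], where it is associated, on numerical evidence, with the nonhomogeneous boundary conditions. To our knowledge, neither an upper nor a lower bound for it has been given.

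In this paper we ask whether the delay in [3] is real, and how long it can be. We work in bounded Lipschitz domains of dimension $2\le d\le4$. We assume that the linearization at the solution is elliptic and that the relaxation parameter is small enough, as follows from the conditions used in [3]. If $R$ is the size of the initial pressure error, the answer is the following.

- The delay is at most $C(1+R)$.
- This order is attained for the usual Navier-Stokes problem, by suitable radial iterates for a source flow in a spherical shell.
- For the usual Navier-Stokes problem, a large initial error in any fixed direction causes a delay of at least $cR^{2/5}$. This holds in every such domain, even with homogeneous data.

In the next section, we prove a coercivity inequality for the skew-symmetric convection term, on which the third statement rests. It also shows that the iterates exist for data and boundary fluxes of any size, and that the constrained problem has a solution whenever $K$ contains no half-line. Section 3 contains the general bounds for the delay, and Section 4 the example in which it is maximal.

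## 2 Framework and coercivity of the convection term

Let $\Omega\subset\mathbf R^d$, $2\le d\le4$, be a bounded Lipschitz domain of diameter $\ell$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $L_0^2$ for the functions of zero mean. The space $V=H_0^1(\Omega)^d$ has the norm $|v|_1=\|\nabla v\|$, and $\|\cdot\|_{-1}$ is the dual norm. We recall (see [5]) that, for some $\beta\in(0,1]$,

$$\|\operatorname{div}v\|\le|v|_1,\qquad \beta\|q\|\le\|\nabla q\|_{-1}\qquad\text{for any }v\in V,\ q\in L_0^2. \tag{1}$$

Let $b(w,u,v)=\int_\Omega (w\cdot\nabla)u\cdot v$ and $\hat b(w,u,v)=\frac12b(w,u,v)-\frac12b(w,v,u)$. There is $\mathcal N>0$ such that, on $V$,

$$|\hat b(w,u,v)|\le\mathcal N|w|_1|u|_1|v|_1,\qquad \hat b(w,v,v)=0. \tag{2}$$

If $w_j\rightharpoonup w$ and $u_j\rightharpoonup u$ in $V$, then $\hat b(w_j,u_j,v)\to\hat b(w,u,v)$. This follows from Rellich's theorem for smooth $v$, and then from (2) for any $v\in V$.

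Let $g\in H^1(\Omega)^d$ be a divergence-free extension of the boundary data. We define $B,G:V\to V'$ by

$$\langle B(u),v\rangle=\hat b(u,u,v),\qquad \langle Gu,v\rangle=b(u,g,v)+b(g,u,v).$$

Thus $B(u)=(u\cdot\nabla)u+\frac12(\operatorname{div}u)u$. The operator $G$ is compact, since $\|G\|\le C\|g\|_{H^1}$ and $G$ is bounded from $V$ to $L^2$ when $g$ is smooth.

Let $\nu>0$, $\hat f\in V'$, and let $K\subset L_0^2$ be nonempty, closed and convex. The problem of [3] is to find $(\hat u,p)\in V\times K$ such that

$$-\nu\Delta\hat u+B(\hat u)+G\hat u+\nabla p=\hat f, \tag{3}$$

$$(q-p,\operatorname{div}\hat u)\ge0\quad\text{for any }q\in K. \tag{4}$$

For $K=L_0^2$ and $\hat f=f+\nu\Delta g-(g\cdot\nabla)g$, this is the usual Navier-Stokes problem with velocity $\hat u+g$ and force $f$. We denote by $K_\infty=\{\chi:K+\chi\subset K\}$ the recession cone of $K$. Its nonzero elements are the directions of the half-lines contained in $K$.

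In [3], a solution of (3)-(4) is assumed to exist, and $g$ is subject to the Leray-Hopf condition

$$|b(v,g,v)|\le\tfrac\nu2|v|_1^2\quad\text{for any }v\in V. \tag{5}$$

In an annulus, no extension satisfies (5) if the flux through the inner boundary is large [6]. The following lemma will allow us to prove existence without (5). Its proof uses a nonlinear variant of the multipliers in virial and Pohozaev identities.

**Lemma 1** *For any $u\in V$,*

$$\|u\|_{L^3}^3\le4\ell\,\|B(u)\|_{-1}\,|u|_1. \tag{6}$$

*In particular, $B(u)=0$ only if $u=0$.*

*Proof.* Both sides are continuous on $V$, so we may take $u\in C_c^\infty(\Omega)^d$. We place the origin in $\Omega$. Where $u\ne0$, we set $\omega=u/|u|$ and

$$v=|u|x+(x\cdot u)\omega,$$

and elsewhere we set $v=0$. The field $v$ is Lipschitz continuous, has compact support, and $\nabla v=0$ a.e. on $\{u=0\}$. On $\{u\neq0\}$, writing $h=\partial_ju$, we have

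$$\partial_jv=|u|(e_j+\omega_j\omega)+(\omega\cdot h)x+(x\cdot h)\omega+(x\cdot\omega)\big(h-(\omega\cdot h)\omega\big).$$

Hence $|\nabla v|\le\sqrt{d+3}\,|u|+3\ell|\nabla u|$. Since $\|u\|\le(\ell/\pi)|u|_1$, we get $|v|_1\le4\ell|u|_1$.

Let $\varphi=|u|(x\cdot u)$. Then $u\cdot v=2\varphi$ and $\partial_j\varphi=|u|u_j+v\cdot\partial_ju$. Therefore,

$$v\cdot\partial_ju-u\cdot\partial_jv=2v\cdot\partial_ju-2\partial_j\varphi=-2|u|u_j.$$

Multiplying by $u_j/2$, summing and integrating, we obtain $\hat b(u,u,v)=-\|u\|_{L^3}^3$, and (6) follows. □

**Theorem 1** *If $K$ contains no half-line, then problem (3)-(4) has a solution for any $\nu$, $\hat f$ and $g$ as above. In particular, equation (3) has a solution $\hat u$ for any prescribed $p\in L_0^2$.*

*Proof.* The second assertion is the case $K=\{p\}$. For $w\in V$, let $A_wu=-\nu\Delta u+\hat b(w,u,\cdot)$, and consider the problem of finding $(u,\pi)\in V\times K$ such that

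$$A_wu+\nabla\pi=\hat f-Gw,\qquad(q-\pi,\operatorname{div}u)\ge0\quad\text{for any }q\in K. \tag{7}$$

Elimination of $u$ gives a variational inequality on $K$ with the bounded bilinear form $\langle\nabla q,A_w^{-1}\nabla\pi\rangle$. By (1), this form is elliptic with constant $\nu\beta^2/\|A_w\|^2$. The Lions-Stampacchia theorem therefore gives a unique solution, and we write $u=\Phi(w)$. Testing (7) with $u$, we have

$$\nu|u|_1^2\le\langle\hat f-Gw,u\rangle+(q,\operatorname{div}u)\quad\text{for any }q\in K. \tag{8}$$

By (8) and (1), $u$ and $\pi$ are bounded when $w$ is bounded.

Let $w_j\rightharpoonup w$. Along a subsequence, the solutions $(u_j,\pi_j)$ converge weakly to some $(u,\pi)\in V\times K$, which satisfies the equation in (7). Using (8) for $u_j$ with $q=\pi$, and the compactness of $G$, we get

$$\limsup\nu|u_j|_1^2\le\langle\hat f-Gw,u\rangle+(\pi,\operatorname{div}u)=\nu|u|_1^2.$$

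Thus $u_j\to u$ strongly, the inequality in (7) passes to the limit, and $u=\Phi(w)$. Consequently, $\Phi$ is continuous and compact. By the Leray-Schauder theorem, it has a fixed point if the solutions of $w=t\Phi(w)$, $0<t\le1$, are bounded.

We prove this by Leray's contradiction argument [7]. Suppose that $w_j=t_j\Phi(w_j)$ and $\mu_j=|w_j|_1\to\infty$. Then

$$-\nu\Delta w_j+B(w_j)+t_j\nabla\pi_j=t_j(\hat f-Gw_j).$$

Let $z_j=w_j/\mu_j$ and $\varepsilon_j=t_j/\mu_j^2$. By (1), the sequence $\varepsilon_j\pi_j$ is bounded, so we may assume that $z_j\rightharpoonup z$ and $\varepsilon_j\pi_j\rightharpoonup\chi$. Dividing the equation by $\mu_j^2$, we get $B(z)+\nabla\chi=0$.

For $q\in K$ and $s>0$, the element $q+s\chi$ is the weak limit of $(1-s\varepsilon_j)q+s\varepsilon_j\pi_j$, and so belongs to $K$. Since $K$ contains no half-line, $\chi=0$. Lemma 1 now gives $z=0$. But (8), multiplied by $t_j^2/\mu_j^2$, gives $\nu\le\|Gz_j\|_{-1}+o(1)\to0$, a contradiction. □

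The theorem applies, for instance, to bounded sets and to $K=\{q\in L_0^2:q\ge-M\}$, $M\ge0$. It does not apply to $K=L_0^2$, where existence for arbitrary fluxes is Leray's problem; see [8] for the plane and axially symmetric cases.

## 3 Delay of the Uzawa algorithm

Let $S$ be a symmetric operator on $L_0^2$, and write $(p,q)_S=(Sp,q)$. We assume that $\eta\|q\|^2\le\|q\|_S^2\le\sigma\|q\|^2$ with $\eta>0$. Starting from $p^0\in K$, the algorithm of [3] finds $\hat u^{n+1}\in V$ and $p^{n+1}\in K$ such that

$$-\nu\Delta\hat u^{n+1}+B(\hat u^{n+1})+G\hat u^{n+1}+\nabla p^n=\hat f, \tag{9}$$

$$(p^{n+1}-p^n,q-p^{n+1})_S+\rho(q-p^{n+1},\operatorname{div}\hat u^{n+1})\ge0\quad\text{for any }q\in K. \tag{10}$$

By Theorem 1, the iteration can always be continued. We do not assume that the solution of (9) is unique, and we call any sequence satisfying (9)-(10) an *Uzawa sequence*.

Let $(\hat u,p)$ be a solution of (3)-(4), and let

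$$Lv=-\nu\Delta v+\hat b(\hat u,v,\cdot)+\hat b(v,\hat u,\cdot)+Gv$$

be the linearization at $\hat u$. We assume that, for some $\alpha>0$,

$$\langle Lv,v\rangle\ge\alpha|v|_1^2\quad\text{for any }v\in V,\qquad 0<\rho<2\alpha\eta. \tag{11}$$

Condition (5) and the bound $|\hat u|_1\le2\|\hat f\|_{-1}/\nu$ used in [3] allow the choice $\alpha=\nu/2-2\mathcal N\|\hat f\|_{-1}/\nu$. With this choice, the restriction on $\rho$ is condition (24) of [3]. We set

$$\Lambda=\|L\|,\qquad\gamma=\rho\Big(2\alpha-\frac\rho\eta\Big),\qquad\kappa=\frac{\gamma\beta^2}{\sigma\Lambda^2},\qquad R_*=\frac{\sqrt\sigma\,\Lambda^2}{2\mathcal N\beta}. \tag{12}$$

Since $\gamma\le\alpha^2\eta$, we have $0<\kappa\le1$.

Let $R_n=\|p^n-p\|_S$. For a rate $\theta\in(0,1)$, we define the *delay* $\hat N_\theta$ as the least $N\ge0$ such that

$$R_n^2\le\theta^{\,n-N}R_N^2\quad\text{for any }n\ge N, \tag{13}$$

with $\hat N_\theta=\infty$ if there is none. This is the form of the estimate in [3]. We also define the halving time $T=\min\{n:R_n\le R_0/2\}$. We shall see that $R_n$ is nonincreasing, and hence

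$$\hat N_\theta\ge T-\big\lceil \ln4/|\ln\theta|\big\rceil. \tag{14}$$

A lower bound for $T$ therefore bounds the delay from below for every fixed rate.

**Theorem 2** *Let $(\hat u,p)$ be a solution of (3)-(4), and assume (11). Then the following statements hold uniformly over all Uzawa sequences with the indicated initial pressure.*

*a) For any $p^0\in K$ and $n\ge0$,*

$$R_ne^{R_n/R_*}\le e^{-\kappa n/2}R_0e^{R_0/R_*},\qquad|\hat u^{n+1}-\hat u|_1\le\gamma^{-1/2}R_n. \tag{15}$$

*For any $\theta\in(1-\kappa,1)$, there is $C$ independent of $p^0$ such that $\hat N_\theta\le C(1+R_0)$.*

*b) If $P\in K_\infty$, $\|P\|_S=1$ and $p^0=p+RP$, then $T\to\infty$ as $R\to\infty$.*

*c) If, in addition, $P$ is an $L^2$ limit of Lipschitz functions in $K_\infty$, then there is $c>0$, depending on $P$ but not on $R$, such that*

$$T\ge cR^{2/5}\quad\text{for any }R\ge1.$$

*For $K=L_0^2$, this applies to every direction $P$.*

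*Proof.* a) Let $e^n=\hat u^n-\hat u$ and $q^n=p^n-p$. From (3) and (9), and then from (2) and (11), we have

$$Le^{n+1}+B(e^{n+1})+\nabla q^n=0,\qquad(q^n,\operatorname{div}e^{n+1})\ge\alpha|e^{n+1}|_1^2. \tag{16}$$

By (10) and (4), $p^{n+1}$ and $p$ are the projections onto $K$, in the norm $\|\cdot\|_S$, of $p^n-\rho S^{-1}\operatorname{div}\hat u^{n+1}$ and $p-\rho S^{-1}\operatorname{div}\hat u$. The projection is nonexpansive, so (1) and (16) give

$$R_{n+1}^2\le\|q^n-\rho S^{-1}\operatorname{div}e^{n+1}\|_S^2\le R_n^2-\gamma|e^{n+1}|_1^2. \tag{17}$$

This proves the second estimate in (15). Writing $X=|e^{n+1}|_1$ and $Y=\beta R_n/\sqrt\sigma$, we also get from (1) and (16) that

$$Y\le\Lambda X+\mathcal NX^2. \tag{18}$$

Inequalities (17) and (18) are essentially those of [3]. From (18) we deduce that $X^2\ge Y^2/(\Lambda^2+2\mathcal NY)$. Indeed, this is clear if $Y\le\mathcal NX^2$, and otherwise $\Lambda^2X^2\ge(Y-\mathcal NX^2)^2\ge Y^2-2\mathcal NYX^2$. Hence,

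$$R_{n+1}^2\le(1-2\delta_n)R_n^2,\qquad\delta_n=\frac{\kappa}{2(1+R_n/R_*)}. \tag{19}$$

It follows that $R_{n+1}\le(1-\delta_n)R_n$, and so

$$R_{n+1}e^{R_{n+1}/R_*}\le e^{-\delta_n(1+R_n/R_*)}R_ne^{R_n/R_*}=e^{-\kappa/2}R_ne^{R_n/R_*}.$$

This proves (15). By (19), we have $R_{n+1}^2\le\theta R_n^2$ as soon as $R_n\le R_*\big(\kappa/(1-\theta)-1\big)$. By (15), this is the case for all $n\ge C(1+R_0)$.

b) Below, $C$ does not depend on $n$, on $R$ or on the sequence. From (16), we have $\alpha|e^{n+1}|_1\le\|q^n\|$ and

$$\|B(e^{n+1})\|_{-1}\le(1+\Lambda/\alpha)\|q^n\|\le CR.$$

Lemma 1 gives $\|e^j\|_{L^3}^6\le CR^2|e^j|_1^2$ for $j\ge1$, and (17) gives $\sum_{j\ge1}|e^j|_1^2\le R^2/\gamma$. By Hölder's inequality,

$$\sum_{j=1}^n|e^j|_1\le Cn^{1/2}R,\qquad\sum_{j=1}^n\|e^j\|_{L^3}\le Cn^{5/6}R^{2/3}. \tag{20}$$

Let $\chi\in K_\infty$ with $\|\chi\|_S=1$. Taking $q=p^{n+1}+\chi$ in (10) and summing over the iterations, we get

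$$R_n\ge(q^n,\chi)_S\ge R(P,\chi)_S-\rho n(\chi,\operatorname{div}\hat u)-\rho\sum_{j=1}^n(\chi,\operatorname{div}e^j).$$

For any Lipschitz function $\psi$, we have $(\chi,\operatorname{div}e^j)=(\chi-\psi,\operatorname{div}e^j)-(\nabla\psi,e^j)$. We take $n=T$, which is finite by a), use (20) and divide by $R$:

$$(P,\chi)_S-\frac12\le C\Big(\frac TR+\|\chi-\psi\|\,T^{1/2}+\|\nabla\psi\|_{L^{3/2}}\frac{T^{5/6}}{R^{1/3}}\Big). \tag{21}$$

Suppose that $T$ stays bounded along a sequence $R\to\infty$. Then (21) with $\chi=P$ gives $1/2\le C\|P-\psi\|$ for every Lipschitz $\psi$. This contradicts the density of these functions in $L^2$.

c) We choose a Lipschitz function $\chi\in K_\infty$ with $\|\chi\|_S=1$ and $(P,\chi)_S\ge3/4$, and take $\psi=\chi$ in (21). This gives $T\ge c\min(R,R^{2/5})$. □

## 4 A Navier-Stokes problem with maximal delay

We now show that the order $R_0$ in Theorem 2 a) cannot be lowered, even for $K=L_0^2$ and $S=I$. We construct velocities of size $\sqrt{R_0}$ which reverse their direction at each iteration, so that successive pressure corrections almost cancel.

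Let $k=2(d-1)/3$. For functions of $r\in[1,2]$, the sign $\equiv$ denotes equality up to a constant multiple of $r^{-k}$. We write

$$\delta(r)=\min(r-1,2-r),\qquad\|z\|_{(i)}=\sup_{1<r<2}|z(r)|/\delta(r)^i,\quad i=0,1,2.$$

**Lemma 2** *Let $U$ be smooth on $[1,2]$ and positive on $(1,2)$, with simple zeros at both endpoints. Let $\zeta\in\mathbf C$ satisfy $\operatorname{Re}\zeta^2\ge0$, with $|\zeta|$ sufficiently large. For any continuous $F$, the problem*

$$z'+\zeta Uz\equiv F,\qquad z(1)=z(2)=0$$

*has a unique solution. With $C$ independent of $\zeta$ and $F$,*

$$\|z\|_{(0)}\le C|\zeta|^{-1/2}\|F\|_{(0)},\qquad\|z\|_{(1)}\le C\min\big(\|F\|_{(0)},\,|\zeta|^{-1}\|F\|_{(2)}\big). \tag{22}$$

*Proof.* We have $|\operatorname{Re}\zeta|\ge|\zeta|/\sqrt2$. We assume $\operatorname{Re}\zeta>0$; in the other case the endpoints exchange their roles. The solutions with $z(1)=0$ are

$$z(r)=\int_1^rE(r,\xi)\big(F(\xi)+c_1\xi^{-k}\big)\,d\xi,\qquad E(r,\xi)=\exp\Big(-\zeta\int_\xi^rU\Big).$$

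With $y=r-\xi$, we have $\int_\xi^rU\ge cy(\delta(r)+y)$ and $\delta(\xi)\le\delta(r)+y$. Therefore,

$$\int_1^r|E|\,d\xi\le C|\zeta|^{-1/2},\qquad\int_1^r|E|\,\delta(\xi)^2d\xi\le C|\zeta|^{-1}\big(\delta(r)+|\zeta|^{-1/2}\big).$$

The substitution $2-\xi=|\zeta|^{-1/2}y$ and dominated convergence show that

$$|\zeta|^{1/2}\Big|\int_1^2E(2,\xi)\xi^{-k}d\xi\Big|\to2^{-k}\Big(\frac{\pi}{2|U'(2)|}\Big)^{1/2}$$

as $|\zeta|\to\infty$, uniformly in the argument of $\zeta$.

Let $A$ be the minimum in (22). The condition $z(2)=0$ thus determines $c_1$, and $|c_1|\le CA$. This gives the first estimate in (22), as well as $|z|\le CA(\delta+|\zeta|^{-1/2})$. Where $\delta\ge|\zeta|^{-1/2}$, we conclude that $|z|\le CA\delta$. Where $\delta\le|\zeta|^{-1/2}$, we have $|F|\le A$ and $|\zeta Uz|\le CA$. There $|z'|\le CA$, and the boundary conditions again give $|z|\le CA\delta$. □

**Theorem 3** *Let $2\le d\le4$, $\Omega=\{1<|x|<2\}$, $\nu=1$, $g=2x/|x|^d$, $\hat f=0$, $K=L_0^2$, $S=I$ and $0<\rho<7/5$. Then (5) holds, and (11) holds at the solution $(\hat u,p)=(0,0)$. There exist $c>0$ and Uzawa sequences with arbitrarily large $R_0$ such that*

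$$T\ge cR_0.$$

*Proof.* The substitution $v=r^{1-d/2}y(\ln r)$ along each ray, where $r=|x|$, gives $|v|_1^2\ge(\pi/\ln2)^2\|v/r\|^2\ge20\|v/r\|^2$. The operator norm of $\nabla g$ is $2(d-1)r^{-d}\le6r^{-2}$. Hence $|b(v,g,v)|\le\frac3{10}|v|_1^2$, which proves (5), and (11) with $\alpha=7/10$.

*Step 1: radial iterates.* Let $u=a(r)x/r$ and $g_0=2r^{1-d}$. (Radial fields for this nonlinearity have been studied in [9], in connection with blow-up.) We have $\Delta u=\nabla\operatorname{div}u$. The radial components of $B(u)$, $\Delta u$ and $Gu$ are, respectively,

$$\tfrac34r^{-k}(r^ka^2)',\qquad\Big(a'+\frac{d-1}ra\Big)'=r^{-k}(r^k\mathcal Da)',\qquad(g_0a)'=r^{-k}(r^k\mathcal Ha)',$$

where

$$\mathcal Da=a'+\frac k{2r}a-k(d-k)r^{-k}\int_1^r\xi^{k-2}a\,d\xi,\qquad\mathcal Ha=g_0a-kr^{-k}\int_1^r\xi^{k-1}g_0a\,d\xi.$$

The operators $\mathcal D-d/dr$ and $\mathcal H$ are bounded in the norm $\|\cdot\|_{(0)}$.

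Let $\hat u^{n+1}=\frac43a_n(r)x/r$, with $a_n\in C^1[1,2]$ vanishing at the endpoints. Radial fields are gradients, so (9) defines $p^n\in L_0^2$. With $\lambda=1-\rho\in(-1,1)$, the update $p^{n+1}=p^n-\rho\operatorname{div}\hat u^{n+1}$ is then equivalent to

$$a_{n+1}^2-a_n^2+\mathcal H(a_{n+1}-a_n)\equiv\mathcal D(a_{n+1}-\lambda a_n). \tag{23}$$

For a small $\varepsilon>0$, we write

$$a_{2j}=U_j/\varepsilon,\qquad a_{2j-1}=-U_j/\varepsilon+W_j,\qquad\partial U_j=(U_j-U_{j-1})/\varepsilon^2.$$

Equation (23) for $n=2j-1$, and its sum with the equation for $n=2j-2$, become

$$W_j(2U_j-\varepsilon W_j)+\mathcal H(2U_j-\varepsilon W_j)\equiv\mathcal D\big((1+\lambda)U_j-\lambda\varepsilon W_j\big), \tag{24}$$

$$(U_j+U_{j-1})\partial U_j+\varepsilon\mathcal H\partial U_j\equiv\mathcal D\big((1-\lambda)W_j+\lambda\varepsilon\partial U_j\big). \tag{25}$$

We shall solve these equations for a number of steps of order $\varepsilon^{-2}$.

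*Step 2: a solution of (24) for $\varepsilon=0$.* For a smooth $U$ vanishing at the endpoints, let

$$h_U=(1+\lambda)\big(U'+(d-1)U/r\big)'-2(g_0U)'.$$

Integration by parts gives

$$\int_1^2r^kh_U\,dr=(1+\lambda)\big[r^kU'\big]_1^2+k\int_1^2\big(4r^{2-d}-(1+\lambda)(d-k)\big)r^{k-2}U\,dr. \tag{26}$$

We choose $U$ positive in $(1,2)$, with $U'(1)=1$ and $U'(2)=-1$, and such that $h_U=0$ near both endpoints. We can do this with $\max U$ as small as we wish, and then (26) is negative.

Since $d-k\le2$, the weight in the last integral of (26) is positive near $r=1$. This is where the boundary flux is used. Adding to $U$ a suitable nonnegative function in $C_c^\infty(1,2)$ supported there, we make (26) vanish. Then

$$W=\frac{1}{2Ur^{k}}\int_1^r\xi^kh_U\,d\xi$$

belongs to $C_c^\infty(1,2)$ and satisfies $2UW+2\mathcal HU\equiv(1+\lambda)\mathcal DU$.

We fix $U$ and $W$, and put $U_j=U+v_j$, $W_j=W+w_j$. Equations (24)-(25) take the form

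$$\begin{aligned}\mathcal D\big((1+\lambda)v-\lambda\varepsilon w\big)-2Uw-2W(v-\varepsilon w)-\mathcal H(2v-\varepsilon w)&\equiv f_1,\\ \mathcal D\big((1-\lambda)w+\lambda\varepsilon\partial v\big)-2U\partial v-\varepsilon\mathcal H\partial v&\equiv f_2,\end{aligned} \tag{27}$$

where

$$f_{1,j}=\varepsilon\phi_1+2v_jw_j-\varepsilon w_j^2,\qquad f_{2,j}=\phi_2+(v_j+v_{j-1})\partial v_j. \tag{28}$$

Here $\phi_1=\lambda\mathcal DW-W^2-\mathcal HW$ and $\phi_2=-(1-\lambda)\mathcal DW$ are fixed continuous functions.

*Step 3: the linear system (27).* Let $\tau>0$ be small, let $J$ be a large odd integer, and take $\varepsilon^2=\tau/J$. From now on, constants are independent of $\tau$ and $J$. For a $J$-periodic sequence of continuous functions, we write

$$y_j=\sum_{|m|<J/2}\tilde y_me^{2\pi\mathrm imj/J},\qquad[y]_{i,t}=\sum_{|m|<J/2}(1+|m|)^t\|\tilde y_m\|_{(i)}.$$

For $t\ge0$, these norms are invariant under shifts of $j$, dominate $\sup_j\|y_j\|_{(i)}$, and satisfy $[yz]_{2,t}\le[y]_{1,t}[z]_{1,t}$.

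Let $f_1,f_2$ be given periodic sequences with zero mean in $j$. We seek $v,w$ of the same kind, vanishing at $r=1,2$. On the mode $m\ne0$, the operator $\partial$ is multiplication by

$$s^2=\varepsilon^{-2}(1-e^{-2\pi\mathrm im/J}),\qquad\text{where}\quad\operatorname{Re}s^2\ge0,\quad\frac{4|m|}\tau\le|s|^2\le\frac{2\pi|m|}\tau,\quad|\varepsilon s|\le\sqrt2.$$

We multiply the first equation by $s$, and set $Z=(\tilde w_m,s\tilde v_m)$ and $F=(s\tilde f_{1,m},\tilde f_{2,m})$. This gives

$$MZ'-2sUZ+\mathcal EZ\equiv F,\qquad M=\begin{pmatrix}-\lambda\varepsilon s&1+\lambda\\1-\lambda&\lambda\varepsilon s\end{pmatrix}, \tag{29}$$

where the linear operator $\mathcal E$ is uniformly bounded in the norm $\|\cdot\|_{(0)}$.

We have $M^2=\mu^2I$, where $\mu^2=1-\lambda^2+\lambda^2\varepsilon^2s^2$, and $1-\lambda^2\le|\mu|^2\le2$. The projections $\frac12(I\pm M/\mu)$ are therefore uniformly bounded. Without the term $\mathcal EZ$, they reduce (29) to scalar problems with $\zeta=\mp2s/\mu$. Since

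$$4\zeta^{-2}=(1-\lambda^2)s^{-2}+\lambda^2\varepsilon^2$$

has nonnegative real part, Lemma 2 applies when $\tau$ is small.

Let $\mathcal R$ be the resulting solution operator, so that (29) reads $Z=\mathcal R(F-\mathcal EZ)$. By the first estimate in (22), the norm of $\mathcal R\mathcal E$ for $\|\cdot\|_{(0)}$ is at most $1/2$ when $\tau$ is small. Hence there is a unique solution, and $\|Z\|_{(0)}\le2\|\mathcal RF\|_{(0)}$. The second estimate in (22) then gives

$$\|Z\|_{(1)}\le\|\mathcal RF\|_{(1)}+C\|Z\|_{(0)}\le C\min\big(\|F\|_{(0)},\,|s|^{-1}\|F\|_{(2)}\big).$$

We multiply by $(1+|m|)^{1/2}$ and sum over $m$. For the norm $\|(v,w)\|_*=[w]_{1,1/2}+\tau^{-1/2}[v]_{1,1}$, we obtain

$$\|(v,w)\|_*\le C\big(\tau^{-1/2}[f_1]_{0,1}+[f_2]_{0,1/2}\big), \tag{30}$$

$$\|(v,w)\|_*\le C\big([f_1]_{2,1/2}+\tau^{1/2}[f_2]_{2,0}\big). \tag{31}$$

The solution is $C^1$ in $r$, and by uniqueness it is real if the data are real. Moreover, (29) and $\int_1^2Z'\,dr=0$ give $\|Z'\|_{(0)}\le C(|s|\|Z\|_{(0)}+\|F\|_{(0)})$. Dividing by $|s|$ and summing, we get

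$$\sup_j\|v_j'\|_{(0)}\le C\big(\|(v,w)\|_*+[f_1]_{0,0}+[f_2]_{0,0}\big). \tag{32}$$

*Step 4: the nonlinear system.* We choose a real $J$-periodic sequence $\chi_j$ of mean one which vanishes for $0\le j\le J/2$ and satisfies $\sum_m(1+|m|)|\tilde\chi_m|\le C$. For this, it suffices to sample at the points $j/J$ a fixed smooth, nonnegative, $1$-periodic bump function supported in $(1/2,1)+\mathbf Z$, and to normalize. Let

$$(\mathcal Pf)_j=f_j-\chi_j\tilde f_0.$$

The operator $\mathcal P$ is uniformly bounded in all the norms $[\cdot]_{i,t}$ used above. It produces sequences of zero mean and does not change $f_j$ for $0\le j\le J/2$.

To a real periodic pair $(v,w)$ of zero mean we associate the solution of (27) with right-hand sides $\mathcal Pf_1,\mathcal Pf_2$, where $f_1,f_2$ are given by (28). This map is the sum of a constant term and a quadratic term. By (30) and $\varepsilon\le\sqrt\tau$, the constant term has norm at most some $C_0$. For the quadratic term we use (31), the product estimate and

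$$[v]_{1,1}\le\sqrt\tau\,\|(v,w)\|_*,\qquad[\partial v]_{1,0}\le2\pi\tau^{-1}[v]_{1,1},\qquad\varepsilon\le\sqrt\tau.$$

These show that it comes from a bilinear map of norm at most $C\sqrt\tau$.

For small $\tau$, the map is therefore a contraction of the ball $\|(v,w)\|_*\le2C_0$. Its fixed point solves (24)-(25) for $1\le j\le(J-1)/2$. By the definition of the norm and (32),

$$\|v_j\|_{(0)}\le C\sqrt\tau,\qquad\|v_j'\|_{(0)}\le C. \tag{33}$$

*Step 5: the pressures.* We have obtained $a_0,\dots,a_{J-1}$ satisfying (23), and thus the beginning of an Uzawa sequence, which we continue by Theorem 1. Let $Q(a)\in L_0^2$ be given by

$$Q(a)=-\frac43\Big(a^2+k\int_1^r\frac{a^2}{\xi}\,d\xi\Big)+\text{const}.$$

Then $\nabla Q(a)=-B(\frac43a\,x/r)$ and $Q(U)\ne0$. From (9) and (33), uniformly in $\Omega$ and for $0\le2j\le J-1$,

$$\varepsilon^2p^{2j}=Q(U_j)+O(\varepsilon)=Q(U)+O(\sqrt\tau).$$

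We fix $\tau$ so small that $\frac34\|Q(U)\|\le\varepsilon^2R_{2j}\le\frac54\|Q(U)\|$ for these $j$. Then $R_{J-1}\ge\frac35R_0$. As $R_n$ is nonincreasing, we get $T\ge J=\tau\varepsilon^{-2}\ge cR_0$. Finally, $R_0\to\infty$ as $J\to\infty$. □

**Remark 1** 1) The delay occurs even for a fluid at rest. Let $g=0$ and $\hat f=\nabla P$ with $0\ne P\in L_0^2$, and take $K=L_0^2$, $S=I$, $p^0=0$ and a fixed ratio $\rho/\nu\in(0,2)$. Dividing velocities by $\nu$ and pressures by $\nu^2$, we obtain the error equation for viscosity one, with $L=-\Delta$ and $R=\|P\|/\nu^2$. For small $\nu$, Theorem 2 gives

$$c\nu^{-4/5}\le T\le C\nu^{-2}.$$

For the Stokes problem with the same data, $T$ does not depend on $\nu$.

2) By (19), a rate depending on $R_0$ holds from the first iteration. In particular, for bounded $K$ there is a rate which is valid for all $p^0$ without delay. By Theorem 2 b), no such rate exists if $K$ contains a half-line.

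3) For small data, the delay can be removed by truncating the transport velocity, in the spirit of the globally modified equations of [10]. Assume (5), $|\hat u|_1\le M$, $\alpha=\nu/2-\mathcal NM>0$ and $0<\rho<2\alpha\eta$. Let $\Pi$ be the projection of $V$ onto the ball of radius $M$, and replace $B(\hat u^{n+1})$ in (9) by $\hat b(\Pi\hat u^{n+1},\hat u^{n+1},\cdot)$. The convective part of the error equation becomes

$$\hat b(\Pi\hat u^{n+1},e^{n+1},\cdot)+\hat b(\Pi\hat u^{n+1}-\hat u,\hat u,\cdot),$$

where $|\Pi\hat u^{n+1}-\hat u|_1\le|e^{n+1}|_1$. Thus (17) still holds, and (18) is replaced by $Y\le(\nu+\|G\|+2\mathcal NM)X$. Every sequence of the modified algorithm therefore converges geometrically from the start, at a rate independent of $p^0$.

4) We do not know whether the exponent $2/5$ in Theorem 2 c) is optimal, or whether the order $R_0$ is attained for $K=L_0^2$ with homogeneous boundary data. Our lower bounds concern the continuous algorithm (9)-(10). They are not claimed for a fixed finite element mesh or for the linearized algorithms of [4].
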